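# Bandits with Stochastic Experts: Negative Regret and the Value of Seeing the Context

Claude

*Autonomous unpublished manuscript*

## Abstract

In the contextual bandit problem with $N$ stochastic experts, the agent sees the context before it picks an expert. D-UCB and its variants do not use this freedom: they are *context-blind*. Agents that do use it can outperform every expert, which has been an obstacle to regret lower bounds. We determine how much such agents can gain. We construct a family of experts, with two actions and likelihood ratios at most 3, on which they improve on every context-blind agent by a factor of order $(N\log N)^{1/4}$ in minimax regret and $\sqrt{N\log N}$ in horizon-independent regret. We then prove a matching lower bound on minimax regret. For every family of experts, context distribution and horizon, the context-blind minimax regret is $\mathcal O\big((N\log N)^{1/4}(R+\log N)\big)$, where $R$ is the minimax regret over all agents. This bound needs no assumption on the divergences between experts.

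## 1 Introduction

A platform that owns many pre-trained recommendation models must decide which of them serves each visitor. Sharma, Sen, Basu, Shanmugam and Shakkottai [1] treat this as a bandit problem with stochastic experts. Each model is a conditional distribution over actions given a context, and the platform competes with the best single model. Their D-UCB algorithm reweights each observation to evaluate all the experts, and its regret does not grow with the horizon.

Their protocol reveals the visitor's context before the expert is chosen. However, all the algorithms in [1] choose the expert from past rounds alone. When discussing lower bounds, the authors point out that an agent which adapts to the context can have negative regret, and they leave lower bounds open [1, Section 7].

One might expect negative regret to be irrelevant in the worst case, since nature can pick rewards under which one expert is best in every context. The following example suggests otherwise. Suppose the inventory holds general models that differ mildly on all users, and specialist models that each take a strong position on one small segment. By sending every visitor to a specialist for that visitor's segment, the platform can imitate an amplified version of any general model. A faint guess about which general model is best then earns as much as knowing the answer.

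In this paper we find the largest possible effect of such routing on minimax regret, up to a universal constant.

### 1.1 Main contributions

Fix a family $\Pi$ of $N$ experts and a context distribution. Let $R_{\rm all}(\Pi,T)$ be the minimax regret over all agents, and let $R_{\rm blind}(\Pi,T)$ be the minimax regret over context-blind agents.

**1. A family on which routing helps:** We give a family that satisfies the overlap assumptions of [1] and has, for all $T\ge N$,
$$R_{\rm all}=\mathcal O\big(\sqrt{T/N}\big),\qquad R_{\rm blind}=\Omega\big((N\log N)^{1/4}\sqrt{T/N}\big).$$
When the gap is $\Delta$, a majority-vote rule has regret at most $1+48/(N\Delta)$ at every horizon. For small $\Delta$, the constant regret of any blind agent is larger by a factor $\Omega(\sqrt{N\log N})$ (Theorem 1).

**2. A matching lower bound for all agents:** For every family, context distribution and horizon,
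$$R_{\rm blind}\le C(N\log N)^{1/4}\,(R_{\rm all}+\log N)$$
(Corollary 5). Thus any minimax lower bound for blind agents extends to all agents with this loss, and the loss cannot be reduced.

**3. More experts can mean less regret:** Adding experts makes the benchmark stronger, yet it can divide the minimax regret by a factor of order $(N\log N)^{1/4}$. This factor is also tight.

### 1.2 Related work

Stochastic experts were studied in [2] and, under the name mediator feedback, in [3, 4, 5]. A blind agent faces exactly a mediator feedback problem whose outcomes are context-action pairs. Metelli et al. [4] obtain constant regret there and prove lower bounds for two policies. Eldowa et al. [5] bound the regret by a chi-squared capacity and nearly match this bound on three families of policies. In these lower bounds the learner sees no context before choosing.

For bandits with expert advice [6], the worst-case regret over all advice with $|\mathcal V|$ actions has order $\sqrt{T|\mathcal V|\log(N/|\mathcal V|)}$. Ito [7] proved the lower bound for learners that choose before seeing the advice, and Chase, Ito and Mehalel [8] removed that restriction. So the hardest families show no separation, whereas we compare the two kinds of agent on each family. A separation is known under the promise that some expert has zero loss [9]. We place no restriction on the rewards.

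Our blind algorithm combines known ideas. Doubling epochs with a design penalized by estimated gaps follow [10]. Designs that minimize an expected supremum appear in [11], and the joint optimization of a design and an estimator appears in [12]. We control the noise in a selected index by its information content, as in [13]. Our lower bound balances regret against information in the spirit of [14]. Its additional task is to bound the negative regret that an agent can earn.

## 2 Problem Setting

The context set $\mathcal X$ and the action set $\mathcal V$ are finite, and $\Pi=\{\pi_1,\dots,\pi_N\}$ with $N\ge2$. In round $t$, the agent sees an independent context $X_t\sim p$ and picks an expert $k_t$. It then observes an action $V_t\sim\pi_{k_t}(\cdot|X_t)$ and a reward $Y_t\in[0,1]$. The law of the reward is unknown, depends only on $Z_t=(X_t,V_t)$, and has mean $r(Z_t)$.

As in the full-information setting of [1], the agent knows $\Pi$ and $p$. It may also use the horizon $T$ and a random seed. An agent is **blind** if $k_t$ depends only on the seed and on rounds $1,\dots,t-1$.

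For $z=(x,v)$, let $P_i(z)=p(x)\pi_i(v|x)$, and let $\mathcal Z$ be the set of pairs at which some $P_i$ is positive. We write $\langle f,g\rangle=\sum_{z\in\mathcal Z}f(z)g(z)$ and $f(A)=\sum_{z\in A}f(z)$. For a distribution $q$ on $[N]$, put $P_q=\sum_iq_iP_i$. The letters $c,C$ denote positive universal constants that may change between occurrences.

**Regret:** Expert $i$ has mean $\mu_i=\langle P_i,r\rangle$. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and let $\Delta$ be the difference between the two largest means. The regret is
$$R(T)=T\mu^*-\mathbb E\sum_{t=1}^TY_t .$$
The quantity $R_{\rm all}(\Pi,T)$ is the infimum over agents of the supremum of $R(T)$ over reward laws. Restricting the infimum to blind agents gives $R_{\rm blind}(\Pi,T)$. Constant rewards show that $0\le R_{\rm all}\le R_{\rm blind}$.

**Remark:** For a blind agent, $R(T)=\sum_t\mathbb E\Delta_{k_t}$, which is the formula used in [1]. For other agents that formula no longer measures the reward collected. The negative regret discussed in [1] refers to $R(T)$ as defined here.

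## 3 A Family of Experts on Which Routing Helps

Let $N$ be large and let $d=\lfloor\log N\rfloor$. Take $K$ equally likely contexts, where $K\in[N/8,N/4]$ is a multiple of $d$. Split them into equal blocks $\mathcal X_1,\dots,\mathcal X_d$, and let $j(x)$ be the block of $x$.

The actions are $\pm1$. A function $f:\mathcal X\to[-1,1]$ defines the expert
$$\pi_f(v|x)=\tfrac12+\tfrac14vf(x).$$
By the Gilbert–Varshamov bound, there is a code $\mathcal C\subset\{\pm1\}^d$ with at least $e^{d/8}$ words and minimum Hamming distance at least $d/4$. Put $a=\frac1{64}(Kd)^{-1/4}$. Our family consists of:

- the **broad** experts $f(x)=a\,\theta_{j(x)}$, for $\theta\in\mathcal C$;
- the **narrow** experts $f=\pm\mathbf 1_{\{x\}}$, for $x\in\mathcal X$;
- copies of $f=0$, to bring the total to $N$.

Every action probability lies in $[1/4,3/4]$. In the notation of [1], $p_V=1/4$ and $M\le3$.

> **Algorithm 1: Routing by three votes.** In round $t$:
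>
> 1. Let $n=\lfloor(t-1)/3\rfloor$. Split the first $3n$ stored pairs $(X_s,\xi_s)$ into three consecutive groups of size $n$. Ties below are broken by fresh fair coins.
> 2. For $i=1,2$ and each $x$, let $\sigma_i(x)$ be the majority of the signs $\xi_s$ in group $i$ with $X_s=x$. Let $\mathcal U=\{x:\sigma_1(x)\ne\sigma_2(x)\}$.
> 3. For each block $j$, let $\sigma_3(j)$ be the majority of the signs in group 3 with $X_s\in\mathcal X_j\cap\mathcal U$.
> 4. Observe $X_t$. Let $\sigma$ be the majority of $\sigma_1(X_t)$, $\sigma_2(X_t)$ and $\sigma_3(j(X_t))$. Play the narrow expert $\sigma\mathbf 1_{\{X_t\}}$.
> 5. Draw a sign $\xi_t$ with mean $V_tY_t/(4\pi_{k_t}(V_t|X_t))$, and store $(X_t,\xi_t)$.

**Theorem 1.** *For all sufficiently large $N$, this family has the following properties.*

*(a) For every reward law and every $T$, Algorithm 1 satisfies*
$$R(T)\le1+\min\Big\{7\sqrt{T/N},\ \frac{48}{N\Delta}\Big\}.$$

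*(b) Let $0<\Delta_0\le c(N\log N)^{-1/4}$. For every $T$ and every blind agent, there is a reward law with $\Delta\ge\Delta_0$ under which*
$$R(T)\ge c\min\Big\{T\Delta_0,\ \frac{\sqrt{N\log N}}{N\Delta_0}\Big\}.$$
*In particular, $R_{\rm blind}(\Pi,T)\ge c(N\log N)^{1/4}\sqrt{T/N}$ for $T\ge\log N$.*

*(c) If the narrow experts are removed, the bounds in (b) hold for every agent.*

**Intuition:** A blind agent has to identify the best broad expert, at a cost of order $a\sqrt{dT}$. A routing agent acts on its guess with amplitude 1 instead of $a$. A guess whose correlation with the truth is of order $a$ is then enough, and the cost falls to $a^2\sqrt{dT}$. The agent must also compete with the narrow experts, which costs $\sqrt{T/K}$. Our choice of $a$ balances the last two costs.

## 4 A Lower Bound for Every Family of Experts

We now let $\Pi$ and $p$ be arbitrary. We compare the two minimax regrets through the following quantity.

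**Definition 1.** Let $q$ be a distribution on $[N]$ and let $\delta_1,\dots,\delta_N:\mathcal Z\to[-1,1]$. The pair $(q,\delta)$ is *$n$-admissible* if every distribution $q'$ on $[N]$ satisfies
$$n\Big\langle P_q,\Big(\sum_iq_i'\delta_i\Big)^2\Big\rangle\le9\,\mathrm{KL}(q'\|q).\tag{1}$$
Let $\mathcal W(n)$ be the supremum of $\sum_iq_i\langle P_i,\delta_i\rangle$ over $n$-admissible pairs.

One can think of $\delta_i$ as a perturbation of the rewards that favors expert $i$. Condition (1) limits the perturbations to the size of the sampling noise in $n$ observations.

Rescaling $\delta$ shows that
$$\mathcal W(n)\le\sqrt{T/n}\;\mathcal W(T)\qquad\text{for }n\le T.\tag{2}$$
Adding experts cannot decrease $\mathcal W$, because they can be given weight zero.

### 4.1 Regret of blind agents

**Lemma 2.** *For every integer $n\ge1$, every $b\in\mathbb R^N$ and every $\varepsilon>0$, there are a distribution $q$ on $[N]$ and functions $w_1,\dots,w_N:\mathcal Z\to\mathbb R$ such that*
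$$\mathbb E\max_i\Big\{\frac2n\sum_{t=1}^n\sigma_tw_i(Z_t)+\|P_i-P_qw_i\|_1-b_i\Big\}+\sum_iq_ib_i\le\mathcal W(n)+\varepsilon.\tag{3}$$
*Here the $Z_t\sim P_q$ and the uniform signs $\sigma_t$ are all independent.*

> **Algorithm 2: A blind agent.** Set $\hat\Delta^0=0$. For epochs $k=0,1,\dots$, until round $T$:
>
> 1. Take $(q,w)$ from Lemma 2 with $n=2^k$ and $b=\hat\Delta^k/8$.
> 2. For $n$ rounds, draw $k_t\sim q$ independently.
> 3. Using these rounds, set $\hat\mu_i=\frac1n\sum_tw_i(Z_t)Y_t$ and $\hat\Delta_i^{k+1}=\max_j\hat\mu_j-\hat\mu_i$.

**Theorem 3.** *For every $\Pi$, $p$ and $T$,*
$$R_{\rm blind}(\Pi,T)\le110\,T\,\mathcal W(T)+2.$$

### 4.2 Regret of arbitrary agents

**Theorem 4.** *For every $\Pi$, $p$ and $T$,*
$$T\,\mathcal W(T)\le C(N\log N)^{1/4}\big(R_{\rm all}(\Pi,T)+\log N\big).$$

**Intuition:** Whatever the agent does, its law of $Z_t$ lies between $\min_iP_i$ and $\max_iP_i$. If this band is wide, one expert accounts for a $1/N$ share of its width, and competing with that expert is already costly. If the band is narrow, the agent has little room to amplify a faint guess. To use the second fact, we subtract a toll from the rewards. The toll charges each pair $z$ for the information it reveals and for the amplification it permits, while the experts pay little on average.

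**Corollary 5.** *For every family $\Pi$ of $N$ experts, every subfamily $\Pi'\subseteq\Pi$, and all $p$ and $T$,*
$$R_{\rm all}(\Pi',T)\le R_{\rm blind}(\Pi',T)\le C(N\log N)^{1/4}\big(R_{\rm all}(\Pi,T)+\log N\big).$$
*Moreover, taking the supremum over instances with $N$ experts whose laws $P_i$ are not all equal,*
$$\sup_{\Pi,p}\ \limsup_{T\to\infty}\frac{R_{\rm blind}(\Pi,T)}{R_{\rm all}(\Pi,T)}=\Theta\big((N\log N)^{1/4}\big).$$

## 5 Discussions

**Improving D-UCB:** Theorem 1(b) covers every blind agent. No change to the estimator, the clipping rule or the confidence bonus of D-UCB can close the gap on this family. The selection rule itself has to use the context.

**Episodes:** The separation multiplies over the $E$ episodes of [1]. For the upper bound, restart Algorithm 1 in each episode. For the lower bound, draw an independent hard reward law for each episode. Bootstrapping cannot help a blind agent here, since it already knows the experts.

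**Scope:** All our results concern expected regret. Algorithm 2 uses $p$, and we do not claim that it is computationally efficient. The factor $(N\log N)^{1/4}$ for minimax regret is optimal. For gap-dependent regret, we show that a gain of $\sqrt{N\log N}$ occurs, but not that it is the largest possible.

# Appendix

Appendix A collects standard facts. Appendix B treats the example, Appendix C the blind agent, and Appendix D the lower bound for all agents.

## A Useful Inequalities

Write $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This is convex in $Q$ and at most $\min\{2,\mathrm{KL}(Q\|P)\}$. We use the inequalities of Pinsker and Fano, and the following facts.

- **(F1)** For bounded $F$, $\ \mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F$ (Donsker–Varadhan).
- **(F2)** Suppose $I\sim q$ and an observation has law $\mathbb P_i$ given $I=i$. Their mutual information equals the expected KL divergence of the posterior from $q$. It is at most $\sum_iq_i\mathrm{KL}(\mathbb P_i\|Q)$ for any law $Q$.
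- **(F3)** If $dP/dQ\le\Lambda$, then $\mathrm{KL}(P\|Q)\le(2+\log\Lambda)\,\mathrm{Hel}^2(P,Q)$ [15].

Let $u=\max_iP_i$ and $\ell=\min_iP_i$. For any agent, define its *exposure*
$$S(z)=\sum_{t=1}^T\mathbb P(Z_t=z\mid\text{seed and rounds }1,\dots,t-1).$$
Each summand equals $P_i(z)$ for some $i$. The exposure is a function of the transcript, which includes the seed, and this function does not depend on the reward law. We have
$$T\ell\le S\le Tu,\qquad S(\mathcal Z)=T,\qquad\mathbb E\sum_tY_t=\mathbb E\langle S,r\rangle.\tag{4}$$

All our lower bounds use Bernoulli rewards. Let $\mathbb P_r$ be the law of the transcript when the means are $r$. The chain rule and the bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ give
$$\mathrm{KL}(\mathbb P_r\|\mathbb P_{r'})\le6\,\mathbb E_r\langle S,(r-r')^2\rangle\qquad\text{if }\tfrac14\le r'\le\tfrac34.\tag{5}$$

**Lemma 6.** *Let $\Sigma$ be a sum of $n$ i.i.d. variables in $\{-1,0,1\}$. Suppose each has mean $m$ and is nonzero with probability at most $\beta$. Let $\psi=\mathbb E\,\mathrm{sign}(\Sigma)$. Then $m\psi\ge0$ and $1-|\psi|\le e^{-nm^2/(2\beta)}$. If $n\beta\ge1$, then also*
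$$|\psi|\ge\min\Big\{\frac{|m|}4\sqrt{n/\beta},\ \frac18\Big\}.$$

*Proof.* We may assume $m>0$. Let $\beta'\le\beta$ be the probability of a nonzero value. The sign of $\Sigma$ is the likelihood ratio test between the sample and its negation. Hence $\psi$ is the total variation distance between their laws. The Bhattacharyya bound gives
$$1-\psi\le\Big(1-\beta'+\sqrt{\beta'^2-m^2}\Big)^n\le e^{-nm^2/(2\beta)}.$$

Since $\sin$ is odd and bounded by 1, we also have $\psi\ge\mathbb E\sin(\lambda\Sigma)$ for every $\lambda$. Take $\lambda=\min\{(n\beta)^{-1/2},(2nm)^{-1}\}\le1$. Then
$$\mathbb Ee^{\mathrm i\lambda\Sigma}=(\alpha+\mathrm im\sin\lambda)^n,\qquad\alpha=1-\beta'(1-\cos\lambda)\in[1-\tfrac1{2n},1].$$
The modulus of this number is at least $1/2$. Since $m\sin\lambda/\alpha\in[0.84m\lambda,1/n]$, its argument lies in $[0.65nm\lambda,1]$. Its imaginary part is therefore at least $\frac12\cdot0.84\cdot0.65\,nm\lambda\ge nm\lambda/4$. ∎

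## B Proofs of Results in Section 3

Put $\eta(x)=(r(x,1)-r(x,-1))/4$. Call the mean reward of a policy, minus that of $f=0$, its *advantage*. The advantage of $f$ is $\frac1K\sum_xf(x)\eta(x)$.

### B.1 Proof of Theorem 1(a)

Given $X_t$ and the past, $\xi_t$ has mean $\eta(X_t)$ whichever expert is played. So the stored pairs are i.i.d.

Let $g$ be the advantage of the best expert. At least two narrow experts have nonnegative advantage, so $0\le\Delta\le g$.

Fix a round, with its value of $n$. Define
$$\psi(x)=\mathbb E\sigma_1(x),\qquad m_j=\frac1K\sum_{x\in\mathcal X_j\cap\mathcal U}\eta(x).$$
At context $x$ the agent uses the sign $\frac12(\sigma_1(x)+\sigma_2(x))+\mathbf 1_{\mathcal U}(x)\sigma_3(j(x))$. Its expected advantage is thus $\Gamma_1+\Gamma_2$, where
$$\Gamma_1=\frac1K\sum_x\eta(x)\psi(x),\qquad\Gamma_2=\sum_{j=1}^d\mathbb E[m_j\sigma_3(j)].$$
Lemma 6 applies to $\sigma_1(x)$ with mean $\eta(x)/K$ and $\beta=1/K$. Conditionally on $\mathcal U$, it applies to $\sigma_3(j)$ with mean $m_j$ and $\beta=1/d$. Hence every term of $\Gamma_1$ and $\Gamma_2$ is nonnegative, and the regret of the round is at most $g$. We may assume $g>0$.

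**Case 1: a narrow expert is best.** Then $g=|\eta(x)|/K$ for some $x$. Keeping only the term of $\Gamma_1$ at $x$, the regret of the round is at most $g(1-|\psi(x)|)\le ge^{-nKg^2/2}$. Each value of $n$ occurs in three rounds, so
$$R(T)\le3g\Big(1+\frac2{Kg^2}\Big)\le1+\frac6{Kg}.$$

**Case 2: a broad expert is best.** The votes $\sigma_1(x)$ and $\sigma_2(x)$ are independent, so $\mathbb P(x\in\mathcal U)=(1-\psi(x)^2)/2$. Using $|\eta|\psi^2\le\eta\psi$, we get
$$g\le\frac aK\sum_j\Big|\sum_{x\in\mathcal X_j}\eta(x)\Big|\le2a\sum_j|\mathbb Em_j|+a\Gamma_1.\tag{6}$$

Suppose $n\ge\max\{d,1/(Kg^2)\}$. If $|m_j|\ge g/(8ad)$, then
$$\frac{|m_j|}4\sqrt{nd}\ge\frac1{32a\sqrt{Kd}}=128a.$$
Since also $1/8\ge8a$, Lemma 6 gives $\mathbb E[m_j\sigma_3(j)\mid\mathcal U]\ge8a|m_j|$ for such $j$. For every $j$, therefore,
$$\mathbb E[m_j\sigma_3(j)\mid\mathcal U]\ge8a|m_j|-g/d.$$
Summing over $j$ and using (6) yields $\Gamma_2\ge3g-4a\Gamma_1$. Thus $\Gamma_1+\Gamma_2\ge3g$, and the regret of the round is negative.

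There are at most $3(d+1+1/(Kg^2))$ other rounds. As $g\le a/4$, we have $3g(d+1)\le1$ for large $N$. Hence $R(T)\le1+3/(Kg)$.

In both cases $R(T)\le1+\min\{Tg,6/(Kg)\}$. The claim follows from $K\ge N/8$ and $\Delta\le g$. ∎

### B.2 Proof of Theorem 1(b) and (c)

Let $\epsilon=4\Delta_0/a$, which is at most $1/4$ in the stated range of $\Delta_0$. Draw $\theta$ uniformly from $\mathcal C$ and set $r(x,v)=\frac12+\epsilon v\theta_{j(x)}$.

The broad expert $\theta$ has advantage $a\epsilon/2$. Every other broad expert has advantage at most $a\epsilon/4$. The remaining experts have advantage at most $\epsilon/(2K)$, which is at most $a\epsilon/4$ for large $N$. So $\Delta\ge\Delta_0$.

Compare with constant means $1/2$. By (F2) and (5), the first $t-1$ rounds carry information at most $6\epsilon^2(t-1)$ about $\theta$. Suppose $t-1\le d/(192\epsilon^2)$ and $d\ge23$. Then Fano's inequality shows that any guess of $\theta$ from these rounds is wrong with probability at least $1/2$.

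For a blind agent, $k_t$ is such a guess, and no round has negative regret. Averaged over $\theta$,
$$R(T)\ge\frac{\Delta_0}2\min\Big\{T,\frac d{192\epsilon^2}\Big\}\ge c\min\Big\{T\Delta_0,\frac{a^2d}{\Delta_0}\Big\}.$$
Since $a^2d\ge c\sqrt{\log N/N}$, this proves the first bound in (b). The second follows by taking $\Delta_0=c(\log N/N)^{1/4}T^{-1/2}$.

For (c), the rule of any agent in round $t$ is a function $f_t:\mathcal X\to[-a,a]$ determined by the past. Let $\bar f_t\in[-a,a]^d$ be its vector of block averages. The regret of the round is $\frac\epsilon{2d}\|\bar f_t-a\theta\|_1\ge0$. Distinct vectors $a\theta$ are at $\ell_1$ distance at least $ad/2$, so this regret is below $\Delta_0/2$ for at most one codeword. Use that codeword, if it exists, as the guess. The same bounds follow with an extra factor $1/2$. ∎

## C Proofs of Results in Section 4.1

### C.1 Proof of Lemma 2

Let $\kappa$ be a Markov kernel from the finite set $(\mathcal Z\times\{\pm1\})^n$ to $[N]$. Draw $(Z_t,\sigma_t)_{t\le n}$ as in the lemma, and then draw an index $I$ from $\kappa$. Let $\nu(q,\kappa)$ be the law of $I$, and let
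$$\Phi(q,w,\kappa)=\mathbb E\Big[\frac2n\sum_t\sigma_tw_I(Z_t)+\|P_I-P_qw_I\|_1-b_I\Big]+\sum_iq_ib_i.$$
The left side of (3) is $\max_\kappa\Phi(q,w,\kappa)$. The function $\Phi$ is continuous, convex in $w$ and affine in $\kappa$. For each $\Lambda>0$, the correspondence
$$(q,w,\kappa)\mapsto\{\nu(q,\kappa)\}\times\operatorname*{argmin}_{\|w'\|_\infty\le\Lambda}\Phi(q,w',\kappa)\times\operatorname*{argmax}_{\kappa'}\Phi(q,w,\kappa')$$
therefore has a closed graph and nonempty convex values on a compact convex domain. By Kakutani's theorem it has a fixed point $(q^\Lambda,w^\Lambda,\kappa^\Lambda)$.

Along some sequence $\Lambda\to\infty$, the pairs $(q^\Lambda,\kappa^\Lambda)$ converge to a pair $(q,\kappa)$ with $\nu(q,\kappa)=q$. Along this sequence, for every fixed $w$,
$$\limsup\ \max_{\kappa'}\Phi(q^\Lambda,w^\Lambda,\kappa')\le\lim\Phi(q^\Lambda,w,\kappa^\Lambda)=\Phi(q,w,\kappa).$$
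So it suffices to find $w$ with $\Phi(q,w,\kappa)\le\mathcal W(n)$.

When $q_i>0$ and $P_q(z)>0$, define
$$\delta_i(z)=\frac2{nP_q(z)}\,\mathbb E\Big[\sum_t\sigma_t\mathbf 1\{Z_t=z\}\Bigm|I=i\Big],$$
and let $\delta_i(z)=0$ otherwise. Since $I\sim q$, the terms in $b$ cancel, and
$$\Phi(q,w,\kappa)=\sum_iq_i\big(\langle P_qw_i,\delta_i\rangle+\|P_i-P_qw_i\|_1\big).$$
If some $|\delta_i(z)|>1$, this expression is unbounded below in $w_i(z)$, and we are done. Otherwise take $w_i=P_i/P_q$ on the support of $P_q$. This gives the value $\sum_iq_i\langle P_i,\delta_i\rangle$, so it remains to check (1).

Let $q'\ll q$ and $m=\sum_iq'_i\delta_i$, so that $|m|\le1$. Reweight the joint law of the sample and $I$ by $q'_I/q_I$. The new law has divergence $\mathrm{KL}(q'\|q)$ from the old one. Let $F=\frac12\sum_t\sigma_tm(Z_t)$.

Under the new law, $F$ has mean $\frac n4\langle P_q,m^2\rangle$. Under the old law, $\log\mathbb Ee^F\le0.13\,n\langle P_q,m^2\rangle$, because $\cosh(y/2)\le1+0.13y^2$ on $[-1,1]$. By (F1), $0.12\,n\langle P_q,m^2\rangle\le\mathrm{KL}(q'\|q)$, which implies (1). ∎

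The left side of (3) is 2-Lipschitz in $b$ for the supremum norm. So $(q,w)$ can be chosen measurably, by making it constant on the cells of a fine grid.

### C.2 Proof of Theorem 3

Condition on the epochs before epoch $k$. Let $n=2^k$ and $W_k=\mathcal W(n)+\varepsilon$. If the horizon interrupts the epoch, we complete it for the analysis only. Define
$$\zeta_\pm=\max_i\{\pm(\hat\mu_i-\mu_i)-b_i\},\qquad\zeta=\zeta_++\zeta_-.$$
We have $\zeta\ge0$ because some $b_i$ is zero.

The bias of $\hat\mu_i$ is at most $\|P_i-P_qw_i\|_1$. Symmetrization therefore gives
$$\mathbb E\zeta_\pm\le\mathbb E\max_i\Big\{\frac2n\sum_t\sigma_tw_i(Z_t)Y_t+\|P_i-P_qw_i\|_1-b_i\Big\}.$$
After averaging over the signs, the maximum is convex and even in each $Y_t$. Replacing every $Y_t$ by 1 can thus only increase it. By (3), $\mathbb E\zeta+2\sum_iq_ib_i\le2W_k$, and so
$$\mathbb E\zeta\le2W_k,\qquad\sum_iq_i\hat\Delta^k_i\le8W_k.\tag{7}$$

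Let $e_k=\max_i\{|\hat\Delta_i^k-\Delta_i|-\Delta_i/2\}$. Then $e_k\ge0$ and $e_0\le1/2$. Since $\hat\Delta_i^k\le\frac32\Delta_i+e_k$, all $i,j$ satisfy
$$|(\hat\mu_j-\hat\mu_i)-(\Delta_i-\Delta_j)|\le\zeta+b_i+b_j\le\zeta+\tfrac3{16}(\Delta_i+\Delta_j)+\tfrac14e_k.$$
Maximizing over $j$ bounds $\hat\Delta_i^{k+1}$ from above, and taking $j$ to be a best expert bounds it from below. Together these give $e_{k+1}\le\zeta+e_k/4$.

Thus $x_k=2^k\mathbb Ee_k$ satisfies $x_{k+1}\le4\cdot2^kW_k+x_k/2$. Summing over the epochs that start by round $T$, which are those with $2^k\le T$, gives
$$\sum_kx_k\le1+8\sum_k2^kW_k.$$

Finally, $\Delta_i\le2\hat\Delta_i^k+2e_k$. By (7), each round of epoch $k$ has conditional regret at most $16W_k+2e_k$. Hence $R(T)\le2+32\sum_k2^kW_k$. By (2), $\sum_k2^k\mathcal W(2^k)\le(2+\sqrt2)\,T\,\mathcal W(T)$. Letting $\varepsilon\to0$ finishes the proof. ∎

## D Proofs of Results in Section 4.2

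### D.1 The band between the experts

**Lemma 7.** *Let $P,P'$ be mixtures of the $P_i$, let $\phi:\mathcal Z\to[-1,1]$, and let $\alpha\in(0,1]$. Suppose*
$$m\ge\max\{\langle u-\ell,|\phi|\rangle,\ \langle u,\phi^2\rangle,\ 1/T\}\quad\text{and}\quad\langle P-P',\phi\rangle\ge\alpha m.$$
*Then $R_{\rm all}(\Pi,T)\ge\alpha^2\sqrt{Tm}/32$.*

*Proof.* Take $r_\pm=\frac12\pm s\phi$ with $s=\alpha/(8\sqrt{Tm})$. By (4) and (5), the two transcripts have divergence at most $24s^2Tm$. Their total variation distance is therefore at most $\alpha/2$.

By (4), $\langle S,\phi\rangle$ lies in a fixed interval of length at most $Tm$. Compare the agent with $P$ under $r_+$ and with $P'$ under $r_-$. The two regrets sum to at least
$$s\big(T\langle P-P',\phi\rangle-\mathbb E_+\langle S,\phi\rangle+\mathbb E_-\langle S,\phi\rangle\big)\ge\frac{s\alpha Tm}2=\frac{\alpha^2\sqrt{Tm}}{16}.\qquad∎$$

Duplicating experts leaves $R_{\rm all}$ unchanged and cannot decrease $\mathcal W$. In proving Theorem 4 we may therefore assume $L:=\log N\ge36$, at the cost of a universal constant.

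Put $\rho=R_{\rm all}(\Pi,T)+L$, and fix an agent whose regret is at most $\rho$ under every reward law. We measure the width of the band by
$$h=(u-\ell)^2/u.$$

**Lemma 8.** *(a) $\ T\,h(\mathcal Z)\le2^{14}N\rho^2$.*

*(b) For any distribution $q$ on $[N]$, the set $A=\{z:u(z)>LP_q(z)\}$ satisfies $\ T\,h(A)\le T\,u(A)\le2^{15}N\rho^2/L$.*

*Proof of (a).* At each $z$, some $i$ has $|P_i-P_1|\ge(u-\ell)/2$. Partition $\mathcal Z$ into sets $A_i$ accordingly. Take
$$\phi=\mathbf 1_{A_i}\,\mathrm{sign}(P_i-P_1)\,(u-\ell)/u.$$
Then $\langle u-\ell,|\phi|\rangle=\langle u,\phi^2\rangle=h(A_i)$ and $\langle P_i-P_1,\phi\rangle\ge h(A_i)/2$. Either $Th(A_i)<1$, or Lemma 7 applies with $\alpha=1/2$. In both cases $Th(A_i)\le(128\rho)^2$. Now sum over $i$.

*Proof of (b).* The first inequality holds because $h\le u$. Let $m=u(A)$. If $Tm\le(32\rho L^2)^2$, we are done, since $L^5\le N$.

Otherwise, Lemma 7 with $\phi=\mathbf 1_A$ and $\alpha=1/L$ shows that $P_i(A)-P_q(A)<m/L$ for every $i$. As $P_q(A)\le m/L$, every expert has $P_i(A)\le2m/L$.

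Let $r_0=\frac12-\tau\mathbf 1_A$ with $\tau=\rho L/(Tm)\le1/8$. Under $r_0$, every expert earns at least $T/2-2\rho$ in $T$ rounds. The agent earns $T/2-\tau\mathbb E_0S(A)$, so
$$\mathbb E_0S(A)\le3\rho/\tau=3Tm/L.$$

Partition $A$ into sets $A_j$ on which $P_j=u$, and let $m_j=u(A_j)$. The sets with $m_j\ge m/(2N)$ carry at least half of $m$. So one of them satisfies $\mathbb E_0S(A_j)\le6Tm_j/L$. For this $j$, let
$$r_1=r_0+s\mathbf 1_{A_j},\qquad s=\tfrac1{16}\min\big\{1,\sqrt{L/(Tm_j)}\big\}.$$
By (5), $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le36/256$, so the total variation distance is at most $1/3$. Since $0\le S(A_j)\le Tm_j$,
$$\mathbb E_1S(A_j)\le(6/L+1/3)\,Tm_j\le Tm_j/2.$$

Under $r_1$, expert $j$ earns at least $T/2-2\rho+sTm_j$, and the agent earns at most $T/2+sTm_j/2$. Hence $sTm_j\le6\rho$. This gives
$$Tm_j\le\max\{96\rho,\ 96^2\rho^2/L\}=96^2\rho^2/L,$$
where we used $\rho\ge L$. Finally, $m\le2Nm_j$. ∎

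### D.2 Proof of Theorem 4

Let $(q,\delta)$ be $T$-admissible and put $\omega=\sum_iq_i\delta_i^2$. Applying (1) with $q'=q$ shows that $\sum_iq_i\delta_i=0$ wherever $P_q>0$. Applying it to point masses gives
$$T\langle P_q,\delta_i^2\rangle\le9\log(1/q_i),\qquad T\langle P_q,\omega\rangle\le9L.\tag{8}$$

Split the support of $P_q$ into the set $A_{\le}$ where $u\le LP_q$ and the set $A_>$ where $u>LP_q$. Let $A$ be either set, and let
$$W_A=\sum_iq_i\langle P_i,\mathbf 1_A\delta_i\rangle,\qquad s=(NL)^{-1/4}\le\tfrac18.$$
It suffices to prove $sTW_A\le C\rho$. If $h(A)=0$, all experts agree on $A$ and $W_A=0$. So assume $h(A)>0$.

**Step 1: Rewards with a toll.** For $z\in A$, define the price
$$\varphi(z)=\frac{T\omega(z)}{9L}+\frac{h(z)}{h(A)P_q(z)}.$$
By (8), $\sum_{z\in A}P_q(z)\varphi(z)\le2$. Let $G=\{z\in A:\rho\varphi(z)\le T/8\}$. Markov's inequality gives $P_q(A\setminus G)\le16\rho/T$. Define
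$$r_0=\frac12-\frac\rho T\varphi\mathbf 1_G,\qquad r_i=r_0+s\delta_i\mathbf 1_G\quad(i\in[N]).$$
All these means lie in $[1/4,3/4]$. Write $\mathbb P_i$ for $\mathbb P_{r_i}$.

Under $r_0$, the mixture $q$ earns at least $T/2-2\rho$. The agent has regret at most $\rho$, so $\mathbb E_0\langle S,\varphi\mathbf 1_G\rangle\le3T$. With $D_i=\langle S,\delta_i^2\mathbf 1_G\rangle$, the first term of $\varphi$ then gives
$$\sum_iq_i\,\mathbb E_0D_i\le27L.\tag{9}$$

**Step 2: The agent learns little.** Draw $I\sim q$ and run the agent with means $r_I$. Let $\mathcal I$ be the mutual information between $I$ and the transcript. We claim that
$$T\,h(A)\,\mathcal I\le Cs^2NL\rho^2.\tag{10}$$

*Suppose $A=A_\le$.* By (4) and (8), $D_i\le9L\log(1/q_i)$ always. Let $\mathrm{KL}_i=\mathrm{KL}(\mathbb P_i\|\mathbb P_0)$. By (5), $\mathrm{KL}_i\le6s^2\mathbb E_iD_i$.

If $q_i\ge N^{-2}$, then $D_i\le18L^2$. Applying (F1) to $D_i/(18L^2)\in[0,1]$ gives
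$$\mathbb E_iD_i\le18L^2\,\mathrm{KL}_i+2\,\mathbb E_0D_i.$$
Since $108s^2L^2\le1/2$, it follows that $\mathrm{KL}_i\le24s^2\mathbb E_0D_i$.

The indices with $q_i<N^{-2}$ contribute to $\sum_iq_i\mathrm{KL}_i$ at most
$$54s^2L\sum_{i:\,q_i<N^{-2}}q_i\log(1/q_i)\le108s^2L^2/N\le s^2L.$$
So (F2) and (9) give $\mathcal I\le649s^2L$. Lemma 8(a) now yields (10).

*Suppose $A=A_>$.* Let $Q=(1-\frac1N)\mathbb P_0+N^{-2}\sum_{j=1}^N\mathbb P_j$. Then $d\mathbb P_i/dQ\le N^2$. Convexity and (5) give
$$\mathrm{Hel}^2(\mathbb P_i,Q)\le\mathrm{KL}(\mathbb P_0\|\mathbb P_i)+2/N\le6s^2\mathbb E_0D_i+2/N.$$
By (F2), (F3) and (9),
$$\mathcal I\le(2+2L)(162s^2L+2/N)\le Cs^2L^2.$$
The extra factor $L$ cancels against the factor $1/L$ in Lemma 8(b). This proves (10).

**Step 3: The agent earns little.** Expectations now include the draw of $I$. Let $\bar\delta=\mathbb E[\delta_I\mid\text{transcript}]$. Applying (1) to the posterior of $I$ and using (F2),
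$$\mathbb E\langle P_q,\bar\delta^2\rangle\le9\mathcal I/T.$$

The function $y\mapsto(y-\ell)^2/y$ increases for $y>\ell$. By (4), this gives $(S-T\ell)^2\le ThS$ pointwise. Let $J=\mathbb E\langle S,\varphi\mathbf 1_G\rangle/T$. The second term of $\varphi$ gives
$$\mathbb E\sum_{z\in G}\frac{(S(z)-T\ell(z))^2}{P_q(z)}\le T^2h(A)J.$$

The exposure $S$ is a function of the transcript, and $\mathbb E\bar\delta=0$ on $G$. By Cauchy–Schwarz,
$$\mathbb E\langle S,\delta_I\mathbf 1_G\rangle=\mathbb E\langle S-T\ell,\bar\delta\mathbf 1_G\rangle\le3\sqrt{Th(A)\,\mathcal I\,J}.$$
The agent also pays the toll $\rho J$. Maximizing over $J$ and using (10),
$$\mathbb E\sum_tY_t-\frac T2\le3s\sqrt{Th(A)\,\mathcal I\,J}-\rho J\le\frac{9s^2Th(A)\,\mathcal I}{4\rho}\le Cs^4NL\rho=C\rho.\tag{11}$$

**Step 4: The best expert earns more.** Under $r_i$, the best expert does at least as well as expert $i$. Hence
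$$T\,\mathbb E\mu^*-\frac T2\ge T\sum_iq_i\langle P_i,r_i-\tfrac12\rangle\ge sTW_A-sTP_q(A\setminus G)-2\rho\ge sTW_A-4\rho.$$
The regret averaged over $I$ is at most $\rho$. Together with (11), this gives $sTW_A\le C\rho$. Adding the bounds for $A_\le$ and $A_>$ and taking the supremum over $(q,\delta)$ proves the theorem. ∎

### D.3 Proof of Corollary 5

Apply Theorem 3 to $\Pi'$, use the monotonicity of $\mathcal W$ in the family, and then apply Theorem 4 to $\Pi$. This gives the first claim.

If $P_i(z)>P_j(z)$ for some $i,j,z$, Lemma 7 with $\phi=\mathbf 1_{\{z\}}$ and $m=u(z)$ shows that $R_{\rm all}(\Pi,T)\to\infty$. The additive term $\log N$ is therefore negligible as $T\to\infty$, which gives the upper bound on the ratio. For large $N$, the lower bound follows from Theorem 1(a) and (b). For the remaining $N$, it holds because the ratio is at least 1. ∎
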